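# Conditional Doubly Exponential Kernel Lower Bounds for ILP with Few Global Variables and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider integer linear programs that split into components of size at most $k$ once at most $k$ global variables and constraints are deleted, and whose matrix entries are bounded by $\Delta$. Dvořák, Eiben, Ganian, Knop and Ordyniak showed that these programs have no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. We show that the kernel size is doubly exponential, assuming that unsatisfiability of 3-CNF formulas requires nondeterministic circuits of size $2^{n^{\Omega(1)}}$.

Under this assumption there is an $\varepsilon>0$ such that no kernel has size $2^{(k\Delta)^{\varepsilon k}}$, even with one global variable, no global constraints and $\Delta=1$. The same bound holds for unary instances with two global variables, and for unary feasibility with two global variables and one global constraint. Known algorithms match all three bounds up to the value of $\varepsilon$. In contrast, we give an unconditional kernel of size $(k\Delta)^{O(k)}$ for unary instances with one global variable and no global constraints.

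## 1 Introduction

Many tractable classes of Integer Linear Programming (ILP) consist of small subproblems that interact only through a few variables and constraints. Two-stage stochastic, $N$-fold and 4-block programs are the standard examples. Dvořák, Eiben, Ganian, Knop and Ordyniak [1] captured this structure by *fracture backdoors*: sets of at most $k$ *global* variables and constraints whose deletion leaves components of size at most $k$. They proved that ILP is fixed-parameter tractable in $k$ and the largest matrix entry $\Delta$ if the backdoor contains only variables or only constraints. The mixed case was settled recently [2, 3].

Each of these algorithms yields a *kernel*, that is, a polynomial-time reduction to an equivalent instance of size bounded in terms of $k$ and $\Delta$. Such a kernel solves the very large instances and leaves the others untouched. In the presence of global variables its size is doubly exponential in $k$. The lower bounds in [1] exclude polynomial kernels, which leaves a gap of two exponentials.

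### 1.1 Our Contribution

We show that the doubly exponential bound is the right one. Throughout, let
$$D=(k\Delta)^k .$$
As in the algorithms of [1], $\Delta$ restricts only the matrix, and not the right-hand side, the bounds or the objective. Our main lower bounds assume the following strengthening of $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.

**Hypothesis (H).** For some $\delta>0$, unsatisfiability of 3-CNF formulas with $n$ variables has no nondeterministic circuits of size $2^{O(n^\delta)}$.

The algorithms recently reported to refute the Exponential Time Hypothesis do not save a fixed power of $n$ in the exponent (see [18]), so they do not contradict (H).

| Global variables | Global constraints | Unary | Binary |
|---|---|---|---|
| 0 | up to $k$ | $D^{O(k^2)}$ [5] | $D^{O(k^2)}$ [5] |
| 1 | 0 | $D^{O(1)}$ (Th. 13) | $2^{D^{\Theta(1)}}$ (Th. 9) |
| 2 or more | 0 or 1 | $2^{D^{\Theta(1)}}$ (Th. 14) | $2^{D^{\Theta(1)}}$ (Th. 14) |
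| 2 or more | up to $k$ | $2^{D^{\Omega(1)}}$ to $2^{D^{O(k)}}$ | $2^{D^{\Omega(1)}}$ to $2^{D^{O(k)}}$ |

*Table 1: Kernel sizes for ILP. All lower bounds assume (H). The doubly exponential upper bounds follow from [2, 4].*

The lower bounds apply to compression into any language. They hold when $\Delta=1$ and $k$ grows, and also when $k=14$ and $\Delta$ grows. With two global variables and one global constraint, they hold without an objective. If one assumes only $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, the same constructions exclude size $D^{O(1)}$. Under (H) we also obtain a doubly exponential bound for the classical programs with identical blocks (Corollary 15).

Some assumption about subexponential complexity is unavoidable. If 3-SAT can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$, then our doubly exponential bound for one global variable is false (Corollary 12).

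The constructions combine two things that components can do. They can read residues of a global variable, but these carry only $D^{O(1)}$ bits. They can also add up to a convex cost with arbitrarily many breakpoints, but a convex cost is easy to minimize. We use the residues to subtract a quadratic function that cancels the convexity. The breakpoints then form a lookup table, which can have $2^{D^{\Omega(1)}}$ independent entries.

After the preliminaries, Section 3 reduces our task to constructing instances with components of constant size. Sections 4, 5 and 6 treat one global variable, unary instances and identical blocks, respectively.

### 1.2 Related Work

The kernel lower bounds of [1] hold even for feasibility with bounded right-hand sides, a setting that we do not address. For our setting, the strongest earlier bound we know is implicit in the work of Jansen, Klein and Lassota [6]. They reduce 3-SAT to two-stage stochastic programs with blocks of logarithmic size. By the argument used for Edge Clique Cover [7], this excludes kernels of size $2^{o(k)}$ unless $\mathsf P=\mathsf{NP}$. Further running-time lower bounds appear in [8].

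Our bounds cannot be obtained by solving a hypothetical kernel by brute force and contradicting a running-time lower bound. The problems are solvable in time $2^{D^{O(1)}}$, so that argument stops at kernel size $D^{O(1)}$. Kernels for ILP under other parameters are studied in [9, 10].

We use several existing ideas. The composition method is due to Fortnow and Santhanam [11], with later refinements in [12, 13]. Storing information in the residues of a global variable is the technique of [1, 6, 14]. Large numbers were generated from $\pm1$ matrices by Håstad [15] and by Alon and Vu [16], and our Lemma 6 is in that spirit. Lemma 10 is a quantitative form of Gomory's periodicity theorem [17].

## 2 Preliminaries

We write $a^+=\max(a,0)$, and we use that the $j$-th prime is $O(j\log j)$.

### 2.1 Integer Linear Programming

An instance $\mathbf I$ of ILP asks whether some integer vector $x$ satisfies
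$$Ax=b,\qquad l\le x\le u,\qquad \eta x\ge\theta .$$
All data are integers, except that bounds may be infinite. *ILP-feasibility* has $\eta=0$ and $\theta=0$. In *Unary ILP* all finite numbers are written in unary.

The incidence graph joins each equation to the variables that occur in it. An instance comes with integers $k\ge2$ and $\Delta\ge1$ and with at most $k$ global variables and constraints. After these are deleted, every component of the incidence graph has at most $k$ vertices. All entries of $A$ have absolute value at most $\Delta$.

We describe instances by *blocks*. A block consists of private variables, together with constraints on these and on the global variables. Its size is the number of its private variables plus the number of its equations. An inequality counts twice, because it needs a slack variable. Every component lies inside one block.

**Proposition 1** ([21, 22]). *An ILP with $d$ variables can be optimized in time $d^{O(d)}|\mathbf I|^{O(1)}$.*

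**Proposition 2** ([20]). *Let $B$ be an integer matrix with $d$ columns whose subdeterminants have absolute value at most $\Gamma\ge1$. Let $y^*$ be an optimal real solution of $\max\{\eta y: By=c,\ y\ge0\}$. If there is an integer solution, then some optimal integer solution $y$ satisfies $\|y-y^*\|_\infty\le d\Gamma$.*

**Proposition 3** ([21]). *A rational linear inequality in $d$ variables can be replaced in polynomial time by one that has the same solutions in $\{0,1\}^d$ and integer coefficients of $d^{O(1)}$ bits.*

### 2.2 Kernels and Compressions

A *compression of size $f(k,\Delta)$* is a polynomial-time algorithm that maps each instance to a string of length $O(f(k,\Delta))$. The string must belong to a fixed language exactly when the instance is a yes-instance. A *kernel* is a compression whose output is an instance of the same problem.

A *clause* is an ordered triple of literals over $n$ variables, so there are $m=8n^3$ clauses. We identify a *formula* with the characteristic vector in $\{0,1\}^m$ of its set of clauses. We need the argument of [11, 13] for lists of superpolynomial length, so we include its proof.

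**Lemma 4.** *Let $t=t(n)\ge1$. Suppose that circuits of size $(nt)^{O(1)}$ map lists of $t$ formulas to strings of length at most $t$, and that the string determines whether the list contains a satisfiable formula. Then unsatisfiability has nondeterministic circuits of size $(nt)^{O(1)}$.*

*Proof.* Let $U$ be a nonempty set of unsatisfiable formulas. There are at most $4^t$ possible outputs, so some string is the image of at least $(|U|/4)^t$ lists in $U^t$. At least $|U|/4$ different formulas occur in these lists. Record the string and remove those formulas from $U$.

Starting from the set of all unsatisfiable formulas, this process ends after $O(m)$ rounds. A formula is unsatisfiable exactly when it occurs in a list whose image was recorded. A nondeterministic circuit guesses this list. ∎

### 2.3 ILP with Structured Matrices

**Proposition 5.** *ILP can be solved with $f(k,\Delta)\,|\mathbf I|^{O(1)}$ arithmetic operations, where*

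1. *$f=(k\Delta)^{O(k^3)}$ if there are no global variables [5];*
2. *$f=2^{(k\Delta)^{O(k)}}$ if there are no global constraints [4, Theorem 2];*
3. *$f=2^{(k\Delta)^{O(rk)}}$ if there are $r\ge1$ global constraints [2, Theorem 2].*

Where the cited statements require finite bounds, these can be imposed, because every yes-instance has a solution of polynomial bit length [19]. An instance of length at least $f(k,\Delta)$ is therefore solved in polynomial time, and a shorter one is its own kernel. This gives the cited upper bounds in Table 1.

## 3 Trading Coefficients for Component Size

Repeated doubling produces numbers up to $2^{O(k)}$ within a component of size $k$. To match Proposition 5 we need all numbers up to $(k\Delta)^{\Omega(k)}$.

**Lemma 6.** *Let $h\ge2$ be a power of two and let $0\le a<(h\Delta)^h$ be an integer. There is a system of $4h+1$ equations in a variable $u$ and $4h+1$ new variables, with entries bounded by $\Delta$, that has a unique integer solution for every integer value of $u$. In this solution a designated variable $v$ equals $au$.*

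*Proof.* Let $W$ be the Sylvester–Hadamard matrix of order $h$. Its entries are $\pm1$, and $W^2=hI$. For vectors $y,y',y''$ indexed by $0,\dots,h-1$, impose
$$y'=Wy,\qquad y''=Wy',\qquad y_0=u,\qquad y_{i+1}=\Delta y''_i\quad(0\le i<h-1).$$
Since $y''=hy$, the unique solution has $y_i=(h\Delta)^iu$.

Write $a=\sum_{i<h}a_i(h\Delta)^i$ with $0\le a_i<h\Delta$. Split each digit as $a_i=\sum_{j=1}^ha_{ij}$ with $0\le a_{ij}\le\Delta$. Add the equations $v_j=\sum_ia_{ij}y_i$ for $1\le j\le h$, and $v=\sum_jv_j$. ∎

**Lemma 7.** *Let $\mathbf I$ have at most two global variables, blocks of size at most $14$, and entries bounded by $Q\ge2$. Let its global constraints have entries in $\{-1,0,1\}$. Suppose that $k\ge14$ and $(k\Delta)^k\ge Q^{16800}$. Then in time polynomial in $|\mathbf I|$, $k$ and $\Delta$ one can construct an equivalent instance with blocks of size at most $k$ and entries bounded by $\Delta$. The global variables, the global constraints and the objective are unchanged.*

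*Proof.* If $k<1400$, then $k\Delta\ge Q^{12}\ge2048\,Q$. Hence $\Delta\ge Q$ and there is nothing to do.

Otherwise let $h\ge2$ be the largest power of two with $700h\le k$. Then $k<1400h\le h^{12}$, and so
$$Q^{16800}\le(k\Delta)^k<(h\Delta)^{16800h}.$$
Thus $Q<(h\Delta)^h$. In each block, replace every term $\pm au$ by $\pm v$, using a fresh copy of the system from Lemma 6. A block with $e$ equations has at most $e(16-e)\le64$ terms. Its new size is at most $14+64(8h+2)\le700h\le k$. ∎

Let $\Pi$ be ILP, Unary ILP or Unary ILP-feasibility, restricted to given numbers of global variables (at most two) and global constraints (at most one). A *composition* for $\Pi$ receives $t=2^\ell$ formulas in $n$ variables, where $n$ is sufficiently large and $1\le\ell\le n$. In time $(nt)^{O(1)}$ it outputs an instance of $\Pi$ such that:

- it is a yes-instance exactly when one of the formulas is satisfiable;
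- its blocks have size at most $14$ and its entries are bounded by $n^7$;
- its global constraint, if there is one, has entries in $\{-1,0,1\}$.

**Lemma 8.** *Suppose that $\Pi$ has a composition.*

*(a) Under (H), there is an $\varepsilon>0$ such that $\Pi$ has no compression of size $2^{D^\varepsilon}$.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $\Pi$ has no compression of size $D^{O(1)}$.*

*Both statements remain true, with the same $\varepsilon$, if one fixes either $\Delta\ge1$ or $k\ge14$.*

*Proof.* Let $C=7\cdot16800$. Fix one of the two parameters, and choose the other as small as possible subject to $k\ge14$ and $D\ge n^C$. Increasing either parameter by one at most squares $D$, so $D\le n^{2C}$ for large $n$. Apply the composition, then Lemma 7, and then the assumed compression.

For (a), take $\delta\le1$ as in (H), and put $\varepsilon=\delta/(4C)$ and $t=2^{\lceil n^\delta\rceil}$. The output has length $O(2^{n^{\delta/2}})$, which is at most $t$ for large $n$. Lemma 4 gives nondeterministic circuits of size $2^{O(n^\delta)}$, contradicting (H).

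For (b), the output has length $n^{O(1)}$, so we can take $t=n^{O(1)}$. Lemma 4 gives $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎

## 4 The Case of One Global Variable

### 4.1 The Lower Bound

**Theorem 9.** *Under (H), there is an $\varepsilon>0$ such that ILP with one global variable and no global constraints has no compression of size $2^{(k\Delta)^{\varepsilon k}}$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, it has none of size $(k\Delta)^{O(k)}$. Both statements hold even if either $\Delta\ge1$ or $k\ge14$ is fixed.*

*Proof.* By Lemma 8 it suffices to give a composition. The global variable $z$ will encode a formula $\varphi\in\{0,1\}^m$ and an assignment $\alpha\in\{0,1\}^n$. The constraints will check that $\alpha$ satisfies $\varphi$. The objective will check that $\varphi$ belongs to the input list.

*Weights.* Write $\beta=(\varphi,\alpha)\in\{0,1\}^{m+n}$. Cut an initial segment of the primes into consecutive groups $P_1,\dots,P_{m+n}$, where $|P_i|=i$ for $i\le m$ and $|P_i|=i+m+3$ for $i>m$. We use $O(n^6)$ primes, so each is at most $n^7$ for large $n$.

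Let $Q_i$ be the product of the primes in $P_i$. The group sizes ensure that
$$Q_1=2,\qquad Q_{i+1}\ge2Q_i,\qquad Q_{m+1}\ge16\,Q_m^2 .$$
Put $M=\prod_iQ_i$ and $w_i=M/Q_i$, so that $\sum_iw_i<M$. Define
$$U(\varphi)=\sum_{i\le m}w_i\varphi_i,\qquad g=w_m,\qquad E=\sum_{i>m}w_i .$$
Since $w_j\ge2w_{j+1}$ for all $j$, we have $w_i-\sum_{i<j\le m}w_j\ge g$ for all $i\le m$. Considering the first position in which two formulas differ gives
$$|U(\varphi)-U(\varphi')|\ge g\qquad\text{for }\varphi\ne\varphi'. \tag{1}$$
Moreover $E\le2M/Q_{m+1}\le M/(8Q_m^2)$, and hence
$$8ME\le g^2 . \tag{2}$$

*Encoding.* Give $z$ the bounds $0\le z\le M-1$. A block *reads bit $i$ at $q\in P_i$* by introducing variables $b\in\{0,1\}$ and $y\in\mathbb Z$ with the equation
$$z=qy+(w_i\bmod q)\,b .$$
This adds $3$ to the size of the block. Since $q$ does not divide $w_i$, the value of $z$ determines $b$.

For every $i$ and all $q,q'\in P_i$, not necessarily distinct, add a block that reads bit $i$ at $q$ and at $q'$ and equates the results. These blocks are feasible exactly when some $\beta\in\{0,1\}^{m+n}$ satisfies $z\equiv w_i\beta_i\pmod{Q_i}$ for all $i$. Since $Q_i$ divides $w_j$ for $j\ne i$, this says that $z\equiv\sum_iw_i\beta_i\pmod M$. Both sides lie in $[0,M)$, so the condition is
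$$z=\sum_iw_i\beta_i .$$
In particular,
$$U(\varphi)\le z\le U(\varphi)+E . \tag{3}$$
Every other block can now obtain $\beta_i$ by reading it at any prime of $P_i$.

*Clauses.* For each clause $c$, add a block that reads $\varphi_c$ and the three variables of $c$. It requires the sum of the three literal values to be at least $\varphi_c$. This block has size $4\cdot3+2=14$. Together these blocks say that $\alpha$ satisfies $\varphi$.

*Rewards.* A *product block* reads two bits $b,b'$ and has a variable $\pi\in\{0,1\}$ with $2\pi\le b+b'$. The largest feasible value of $\pi$ is $bb'$. For each ordered pair $i,j\le m$, add a product block for $\varphi_i$ and $\varphi_j$, and give $\pi$ the objective coefficient $w_iw_j$. For fixed $z$, the best total contribution of these blocks is $U(\varphi)^2$.

*Penalties.* Let $\tau_1<\dots<\tau_r$ be the values of $U$ on the input formulas, and put $\tau_0=-M$ and $\tau_{r+1}=2M$. Let $G$ be the piecewise linear function that agrees with $u\mapsto u^2$ at these nodes:
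$$G(u)=\tau_0^2+(\tau_0+\tau_1)(u-\tau_0)+\sum_{j=1}^r(\tau_{j+1}-\tau_{j-1})(u-\tau_j)^+ .$$
On $[\tau_j,\tau_{j+1}]$ its slope is $\tau_j+\tau_{j+1}$, which has absolute value at most $3M$. On the same interval,
$$G(u)-u^2=(u-\tau_j)(\tau_{j+1}-u). \tag{4}$$

For each $1\le j\le r$, add a block with a variable $y\ge0$, the constraint $y\ge z-\tau_j$, and the objective term $-(\tau_{j+1}-\tau_{j-1})y$. Subtract the affine part of $G(z)$ from the objective directly, using a variable fixed to $1$ for the constant. For fixed $z$, the best total contribution of these terms is $-G(z)$. Finally, set $\theta=-3ME$.

*Correctness.* The feasible values of $z$ correspond to the pairs $(\varphi,\alpha)$ in which $\alpha$ satisfies $\varphi$. For such a value, the best objective is $U(\varphi)^2-G(z)$. By (3), this differs from $U(\varphi)^2-G(U(\varphi))$ by at most $3ME$.

If $\varphi$ is in the list, then $U(\varphi)$ is a node, and the best objective is at least $-3ME=\theta$.

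If $\varphi$ is not in the list, then by (1) the value $U(\varphi)$ has distance at least $g$ from every node. By (4) and (2), the objective is then at most
$$-g^2+3ME\le-5ME<\theta .$$

Hence the threshold is reached exactly when some formula in the list is satisfiable. There are at most $t+n^{O(1)}$ blocks, each of size at most $14$. All matrix entries are bounded by $n^7$, and all other numbers have $n^{O(1)}$ bits. ∎

### 4.2 A Reduction to Many Small Instances

We next show that the picture changes if the preprocessing may output a list of instances. Consider an instance with one global variable $z$ and no global constraints.

Write the equations and bounds of a component as at most $2k$ inequalities. Split each local variable into two nonnegative ones and add slack variables. The component becomes
$$f(z)=\max\{\eta y:\ By=c+ze,\ y\ge0,\ y\text{ integer}\},$$
with $f(z)=-\infty$ if it is infeasible. Here $c$ and $e$ are integer vectors, and $B$ has full row rank, at most $2k$ rows and at most $4k$ columns. Its subdeterminants are bounded by $\Gamma=(2k\Delta)^{2k}\le D^4$.

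If some component has a vector $y\ge0$ with $By=0$ and $\eta y>0$, then the instance is a yes-instance exactly when it is feasible. In that case we replace the whole objective and the threshold by zero. We may therefore assume that no component has an unbounded relaxation.

For each basis of $B$, every coordinate of the basic solution has the form $(a+a'z)/q$. Here $q\le\Gamma$ is the absolute value of the determinant of the basis, and $a,a'$ are integers with $|a|\le2k\Gamma\|c\|_\infty$. When $a'\ne0$, we call $-a/a'$ a *breakpoint*. A component has at most $2k\cdot2^{4k}=D^{O(1)}$ breakpoints.

**Lemma 10.** *Let $J$ be an interval of integers, each at distance at least $4k\Gamma^2$ from every breakpoint of a component. In time $(D|\mathbf I|)^{O(1)}$ one can find integers $1\le q\le\Gamma$ and $\sigma$ such that $f(z+q)=f(z)+\sigma$ whenever $z,z+q\in J$.*

*Proof.* The same bases are feasible throughout $J$. If there are none, then $f=-\infty$ on $J$. Otherwise one of them is also dual feasible, and hence optimal throughout $J$. We find it by enumeration. Let $y^*(z)$ be its basic solution and $q$ the absolute value of its determinant. The vector $v=y^*(z+q)-y^*(z)$ is integral and does not depend on $z$.

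Let $z$ and $z'=z\pm q$ lie in $J$, with $f(z)$ finite. By Proposition 2, some optimal integer solution $y$ at $z$ is within distance $4k\Gamma$ of $y^*(z)$. We claim that $y\pm v\ge0$.

Coordinates with $v_j=0$ are unchanged. If $v_j\ne0$, then $y^*_j$ has slope at least $1/\Gamma$ in absolute value and vanishes at a breakpoint. So $y^*_j(z')\ge4k\Gamma$, and
$$y_j\pm v_j\ge y^*_j(z')-4k\Gamma\ge0 .$$

Thus $y\pm v$ is feasible at $z'$, and $f(z')\ge f(z)\pm\eta v$. Using both signs proves the lemma with $\sigma=\eta v$. ∎

**Theorem 11.** *Given an ILP instance with one global variable and no global constraints, one can compute in polynomial time a list of 3-CNF formulas, each of length $(k\Delta)^{O(k)}$, that contains a satisfiable formula exactly when the input is a yes-instance.*

*Proof.* If $|\mathbf I|\le D$, apply the Cook–Levin reduction. Otherwise, time $(D|\mathbf I|)^{O(1)}$ is polynomial.

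Let $F(z)$ be the best objective for a given value of $z$ within its bounds. Using Proposition 1, evaluate $F$ at all integers within distance $4k\Gamma^2$ of a breakpoint of any component. The remaining values form polynomially many intervals. Evaluate $F$ also on those intervals that have fewer than $\Gamma$ elements. If the threshold is reached, output a trivially satisfiable formula.

For each remaining interval $J$, apply Lemma 10 to every component and evaluate that component over one period. Summing gives
$$F(z)=\lambda z+\sum_{q=1}^{\Gamma}g_q(z\bmod q)\qquad(z\in J),$$
where $\lambda$ is rational and each $g_q$ takes values in $\mathbb Q\cup\{-\infty\}$. The sum has period $\Gamma!$.

If $\lambda z$ is unbounded above on $J$, then the threshold is reached on $J$ exactly when $F$ is finite somewhere on $J$. In that case, replace $\lambda$, $\theta$ and all finite values of the $g_q$ by zero for this interval. In all cases it now suffices to examine $\min(|J|,\Gamma!)$ consecutive elements of $J$. We take them at the end where $\lambda z$ is largest, or anywhere if $\lambda=0$.

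Write these elements as $z_0+z'$ with $0\le z'<\min(|J|,\Gamma!)$. We need $z'$ to avoid the forbidden residues and to satisfy one linear inequality in its binary digits and its residue indicators. There are $O(\Gamma^2)$ such Boolean quantities. By Proposition 3, the coefficients can be reduced to $\Gamma^{O(1)}$ bits. The condition is then a circuit of size $\Gamma^{O(1)}$, which we convert into a formula. ∎

**Corollary 12.** *Suppose that 3-SAT can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$. Then, for every $\varepsilon>0$, ILP with one global variable and no global constraints has a kernel of size $2^{D^\varepsilon}$.*

*Proof.* For small enough $\delta$, each formula from Theorem 11 is decided in time $O(2^{D^\varepsilon})$. So instances of length at least $2^{D^\varepsilon}$ are solved in polynomial time. ∎

## 5 Unary ILP

The proof of Theorem 9 uses large numbers outside the matrix. Here we show that they cannot be avoided with one global variable, and that a second global variable can replace them.

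### 5.1 The Kernel

A *register* is a quantity $\rho$ with a range $\{0,\dots,R\}$ and its own prime $q>R$. Let $z$ be an unbounded global variable. A block *reads* $\rho$ through the equation $z=qy+\rho'$, with private variables $y\in\mathbb Z$ and $0\le\rho'\le R$. Every block that reads $\rho$ obtains the same value, namely $z\bmod q$. By the Chinese Remainder Theorem, every combination of register values is realized by some $z$.

**Theorem 13.** *Unary ILP with one global variable and no global constraints has a kernel of size $(k\Delta)^{O(k)}$.*

*Proof.* We may assume that $|\mathbf I|>D$. In a unary instance, every breakpoint has absolute value at most $2k\Gamma|\mathbf I|$. In the proof of Theorem 11 we can therefore evaluate $F$ at all $z$ with $|z|\le2k\Gamma|\mathbf I|+4k\Gamma^2$. At most two intervals remain. The disjunction of their circuits gives a single 3-CNF formula of length $D^{O(1)}$.

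Encode this formula with one register per variable and one block per clause. The result is an equivalent instance with one global variable and unary length $D^{O(1)}$. ∎

### 5.2 Lower Bounds

**Theorem 14.** *Consider either of the following problems:*

1. *Unary ILP with two global variables and no global constraints;*
2. *Unary ILP-feasibility with two global variables and one global constraint.*

*Under (H), there is an $\varepsilon>0$ such that the problem has no compression of size $2^{(k\Delta)^{\varepsilon k}}$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, it has none of size $(k\Delta)^{O(k)}$. Both statements hold even if either $\Delta\ge1$ or $k\ge14$ is fixed.*

*Proof.* We give a composition of formulas $\Phi_0,\dots,\Phi_{t-1}$, where $t=2^\ell$, and apply Lemma 8. The first global variable $s\in\{0,\dots,t-1\}$ selects a formula. The second global variable $z$ holds the following registers:

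- bits $\alpha_1,\dots,\alpha_n$ for an assignment;
- a bit $\mu_c$ for each clause $c$, which permits $c$ to be violated;
- bits $\xi_0,\dots,\xi_{\ell-1}$ for the binary digits of $s$;
- for each of the first $\ell$ primes $p$ and each $0\le j\le\ell$, a register $S_{p,j}$ with range $\{0,\dots,jp\}$.

There are $O(n^3)$ registers, with ranges bounded by $O(n^2\log n)$. So their primes can be chosen below $n^7$.

*Digits.* Add one block for each of the equations
$$S_{p,j+1}=S_{p,j}+(2^j\bmod p)\,\xi_j\quad(0\le j<\ell),\qquad s=S_{p,\ell}+py,$$
where $y$ is a private integer variable. They force $s\equiv\sum_j2^j\xi_j$ modulo each of $\ell$ primes. The product of these primes is at least $2^\ell$, so
$$s=\sum_j2^j\xi_j . \tag{5}$$
Conversely, if (5) holds, then the partial sums give valid values for the $S_{p,j}$.

*Clauses.* For each clause $c$, add a block of size $14$ which requires that $\mu_c$ plus the three literal values of $c$ is at least $1$.

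*Penalties.* Fix a clause $c$ and let $a_c=2s+\mu_c$. Define $f_c\colon\{-1,\dots,2t-1\}\to\{0,1\}$ by setting $f_c(2i+1)=1$ when $c\in\Phi_i$, and $f_c=0$ elsewhere. Thus $f_c(a_c)=1$ exactly when $c\in\Phi_s$ and $\mu_c=1$.

Let $G_c(a)=a(a+1)+f_c(a)$. For $0\le j\le2t-2$, its second differences are
$$\gamma_{c,j}=2+f_c(j+1)-2f_c(j)+f_c(j-1)\in\{0,\dots,4\}.$$
Since $G_c(-1)=G_c(0)=0$, every integer $0\le a\le2t-1$ satisfies
$$G_c(a)=\sum_{j=0}^{2t-2}\gamma_{c,j}\,(a-j)^+ .$$
For each $j$, add $\gamma_{c,j}$ copies of a block that reads $\mu_c$, has a variable $y\ge0$ with $y\ge2s+\mu_c-j$, and contributes $-y$ to the objective. Their best total contribution is $-G_c(a_c)$.

*Rewards.* By (5), $a_c=\mu_c+\sum_j2^{j+1}\xi_j$. This is a sum of $2t-1$ register bits, counted with repetition. Since $b=b\cdot b$ for a bit, $a_c(a_c+1)$ is a sum of $2t(2t-1)$ products of two register bits. For each product, add a product block as in Theorem 9, with objective coefficient $1$. Their best total contribution is $a_c(a_c+1)$.

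*Correctness.* We add penalties and rewards for every clause. For feasible values of $s$ and $z$, the best objective is then
$$-\sum_cf_c(a_c)=-\bigl|\{c\in\Phi_s:\mu_c=1\}\bigr| .$$
Set $\theta=0$. If the threshold is reached, then $\mu_c=0$ for all $c\in\Phi_s$, so $\alpha$ satisfies $\Phi_s$. Conversely, suppose that $\alpha$ satisfies $\Phi_i$. Take $s=i$ with the corresponding digits and partial sums, and set $\mu_c=1$ exactly for the clauses that $\alpha$ violates. This reaches the threshold.

There are $O(n^3t^2)$ blocks, each of size at most $14$, and every finite number is bounded by $(nt)^{O(1)}$. So we have a composition for the first problem.

All objective coefficients lie in $\{-1,0,1\}$. For the second problem, replace the objective by the global constraint $\eta x-y_0=0$, where the new variable $y_0\ge0$ forms a block of its own. ∎

## 6 Identical Blocks

In the classical two-stage stochastic and $N$-fold 4-block programs, all blocks share the same matrices. They differ only in their right-hand sides, bounds and objectives. The reduction to this form in [1] enlarges the blocks exponentially, which would cost us one exponential. We avoid the loss by moving the coefficients into the bounds. Let $d$ denote the largest dimension of the defining matrices.

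**Corollary 15.** *Under (H), there is an $\varepsilon>0$ such that neither of the following problems has a compression of size $2^{2^{\varepsilon d}}$, even with identical blocks and entries bounded by $2$:*

1. *two-stage stochastic ILP with one first-stage variable;*
2. *feasibility of $N$-fold 4-block ILP with two global variables and one global constraint.*

*Proof.* Start from the composition in Theorem 9, or from the second composition in Theorem 14. In the latter case the global variables do not occur in the global constraint. Give each block one more variable, and an equation that sets it to the block's contribution to that constraint. The global constraint then says that these variables sum to zero.

Pad all blocks to the same constant numbers of variables and equations, using variables fixed to zero and equations $0=0$. Choose $h=O(\log n)$ with $2^h>n^7$.

Consider an equation of a block and a variable $u$ that is global or belongs to that block. Let its coefficient, possibly zero, be $a=\sum_{i<h}a_i2^i$ with $a_i\in\{-1,0,1\}$. Add new variables and the equations
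$$y_0=u,\qquad y_{i+1}=2y_i\quad(0\le i<h-1),\qquad y_i=y_{i,1}+y_{i,0}+y_{i,-1}\quad(0\le i<h).$$
Leave $y_i$ and $y_{i,a_i}$ unbounded, and fix the other two summands to zero by their bounds. Then $\sum_i(y_{i,1}-y_{i,-1})=au$, and we substitute this sum for $au$.

After doing this for every such pair, all blocks have the same matrices, and $d=O(\log n)$. For small enough $\varepsilon$ we have $2^{\varepsilon d}\le n^{\delta/2}$. Lemma 4 with $t=2^{\lceil n^\delta\rceil}$ then contradicts (H). ∎

## 7 Concluding Notes

Under (H), the kernels that follow from the known algorithms are optimal up to the constant in the top exponent. This holds for variable backdoors and for mixed backdoors with one global constraint. Without global constraints, the doubly exponential size begins at one global variable for binary instances and at two for unary instances. All our constructions use either an objective or a global constraint, and we make no claim about feasibility with global variables alone.

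We leave two questions open. With many global constraints, the kernel size lies between $2^{(k\Delta)^{\Omega(k)}}$, under (H), and $2^{(k\Delta)^{O(k^2)}}$. We also do not know whether Theorem 13 extends to unary instances that have one global variable together with global constraints.
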